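# Order-Optimal Attack Detection Thresholds for Gaussian Neural Network Observers on Piecewise Monotone Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the smallest false-alarm-free threshold of the neural network (NN) attack detector of Mousavi, Aryankia and Selmic depends on the route of an agent. We study the prediction error that drives the residual. We assume Gaussian neurons of common width, bounded data, zero initial weights, and a learning rate $\alpha$ and leakage $\gamma$ with $\alpha\|\varphi\|^2\le 1-\gamma$, where $\varphi$ is the activation vector.

If the agent follows a line without turning back, the data are amplified by at most $6.52$ times the ratio of the largest to the smallest value of $\|\varphi\|$ on the path. This holds for all centers and speed profiles, even without leakage. For a uniform grid with $M+1$ centers per side, consider paths inside the grid that consist of $R$ coordinatewise monotone legs, with no speed limit. The worst-case amplification is then of exact order $\min\{R^{3/2},R\sqrt M,\gamma^{-1/2}\}$, with constants depending only on the dimension, the width and the learning rate.

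## I. Introduction

A residual-based detector needs a threshold that is never crossed in attack-free operation. When the observer contains an NN that is tuned online, such a threshold is hard to find, because the weights can store past disturbances and release them later.

In [1], each agent of a discrete-time formation tunes a radial basis function neural network (RBFNN) by a gradient law with leakage $\gamma$. The threshold is the residual level above which a Lyapunov function decreases. This does not control the peaks of the residual, which can grow while the weight error falls. For the peaks, the usual energy argument gives a bound of order $\gamma^{-1/2}$. Neither bound uses the shape of the route, although the leader in the simulations of [1] travels along a straight line. We ask whether such a route is special, and how much each reversal of direction costs.

Leakage is a classical robustness modification [2]. Without it, poor excitation can cause bursting and parameter drift [3], [4]. In [5], the gradient law is shown to be optimal for an energy gain, which gives no peak bound for persistent disturbances. In [6], excitation of an RBFNN is derived from recurrence of the trajectory, a property that a one-way path lacks. In [7]–[9], relaxed projections onto a fixed finite family of affine subspaces are shown to stay bounded, with a constant that depends on the family.

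The closest work on the underlying matrix problem concerns inverses of triangular matrices with monotone entries. Entrywise bounds are given in [10], and norm bounds for Toeplitz matrices in [11]. In [12], convergence rates of renewal sequences are derived from hazard rates. Our matrices are not Toeplitz, since the agent may accelerate or stop, and we need a norm bound that is uniform over all of them. To our knowledge, neither such a bound nor the dependence on the number of reversals was known.

The contributions are the following.

1. We bound the inverse of the triangular part of every positive correlation matrix that is totally positive of order two by $2/(1-\ln2)$, in the $\ell^1$ and $\ell^\infty$ operator norms. This gives a threshold for one-way motion that needs neither leakage nor excitation (Theorem 1).
2. For uniform grids, we determine the optimal threshold up to constants, jointly in the number of legs, the grid size and the leakage (Theorem 2).
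3. For uniform grids, Lipschitz dynamics and a fixed number of legs, we obtain a threshold whose long-run value tends to the best possible one as the speed and the leakage tend to zero (Theorem 3).

Section II formulates the problem and Section III gives the main results. Section IV treats detectability, and Section V contains examples. The lower bound is proved in the Appendix.

## II. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms, and use the same symbols for the induced matrix norms. Standard basis vectors are denoted by $\delta_j$.

### A. System Model and Observer

We fix one agent of [1] and omit its index. Its dynamics, prediction error and tuning law are

$$x_{t+1}=f(x_t)+u_t+w_t,\qquad x_t\in\Omega\subset\mathbb R^n,\tag{1}$$

$$h_t=y_t-\hat W_t^\top\varphi(x_t),\qquad y_t=x_{t+1}-u_t=f(x_t)+w_t,\tag{2}$$

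$$\hat W_{t+1}=\beta\hat W_t+\alpha\varphi(x_t)h_t^\top,\qquad\beta=1-\gamma .\tag{3}$$

The residual of [1] satisfies $\tilde x_{t+1}=G\tilde x_t+h_t+e_t$, where $G$ is the observer gain and $e_t$ is the local formation error. The agent knows $e_t$, so we set thresholds for $h_t$. Bounds for $\tilde x_t$ then follow through this stable filter.

### B. Radial Basis Function Neural Network

The activation vector has entries $\varphi_\xi(x)=\exp(-\|x-\xi\|^2/p)$, where $p>0$ and $\xi$ ranges over a finite set $\Xi$ of centers. The following assumptions hold throughout.

**Assumption 1.** $\alpha>0$, $0\le\gamma<1$, and $\alpha\|\varphi(x)\|^2\le\beta$ on $\Omega$.

**Assumption 2.** $\hat W_0=0$, and $\|y_t\|\le Y$ for all $t$.

Other initial weights are handled by replacing $y_t$ with $y_t-\beta^t\hat W_0^\top\varphi(x_t)$ and $\hat W_t$ with $\hat W_t-\beta^t\hat W_0$.

The *uniform grid* is $\Xi=\{0,\dots,M\}^n$ with $\Omega=[0,M]^n$ and $M\ge1$. Unit spacing is only a choice of scale. In statements about this grid, $c,C,C_1,\dots$ denote positive constants that depend only on $n$, $p$ and $\alpha$.

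### C. Paths and Thresholds

**Definition 1.** A *leg* is a finite sequence of points in which each coordinate is nondecreasing or nonincreasing. A path *has at most $R$ legs* if it can be split into at most $R$ consecutive blocks that are legs.

A leg may be curved and may contain stops of any duration. An agent can count its legs online.

**Definition 2.** For the uniform grid, $\Pi(R,M,\gamma)$ is the supremum of $\|h_T\|$ in (2)–(3) over all $T$, all paths $x_0,\dots,x_T$ in $\Omega$ with at most $R$ legs, and all data with $\|y_t\|\le1$.

Thus $Y\Pi$ is the smallest threshold that is free of false alarms on this class. Every path and data sequence is compatible with (1) for $f=0$ and a suitable input. No limit is imposed on the input or on the step length.

### D. The Adjoint Recursion

Put $v(x)=\varphi(x)/\|\varphi(x)\|$ and $a(x)=\alpha\|\varphi(x)\|^2/\beta\in(0,1]$. A *sweep* from a vector $g_0$, through points $z_1,\dots,z_T$ with gains $a_j\in[0,1]$, is the recursion

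$$\lambda_j=a_j\langle g_{j-1},v(z_j)\rangle,\qquad g_j=g_{j-1}-\lambda_jv(z_j).\tag{4}$$

Its *cost* is $\sum_j|\lambda_j|$. Expanding the square gives $\|g_j\|^2\le\|g_{j-1}\|^2-\lambda_j^2$. Hence sweeps are Euclidean contractions, and the Cauchy–Schwarz inequality gives the energy bound

$$\sum_j\beta^j|\lambda_j|\le\frac{\beta}{\sqrt{1-\beta^2}}\|g_0\|\le\gamma^{-1/2}\|g_0\|.\tag{5}$$

Here and below, $\gamma^{-1/2}=\infty$ if $\gamma=0$.

Let $r_t=\|\varphi(x_t)\|$. With $a$ and $v$ evaluated at $x_t$, the law (3) reads

$$\hat W_{t+1}=\beta(I-avv^\top)\hat W_t+\beta a\,v\,y_t^\top/r_t.$$

Therefore the sweep through the reversed path, with $z_j=x_{T-j}$ and $a_j=a(z_j)$, satisfies

$$\hat W_T^\top g_0=\sum_{j=1}^T\beta^j\lambda_j\,y_{T-j}/r_{T-j}.\tag{6}$$

Taking $g_0=v(x_T)$ gives the exact gain of a given path:

$$\sup_{\|y_t\|\le1}\|h_T\|=1+\sum_{j=1}^T\beta^j|\lambda_j|\,\frac{r_T}{r_{T-j}}.\tag{7}$$

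**Remark 1.** Each $\lambda_j$ is affine in each gain separately. It is therefore the expectation of the value obtained with independent Bernoulli gains of means $a_j$. To bound a weighted sum of the $|\lambda_j|$, it suffices to do so for every subsequence of the points, with all gains equal to one.

With unit gains, $g_l\perp v(z_l)$ for each $l$, which means

$$(L\lambda)_l=\langle g_0,v(z_l)\rangle.\tag{8}$$

Here $L$ is the lower triangular part, including the diagonal, of the matrix $K_{ij}=\langle v(z_i),v(z_j)\rangle$.

## III. Main Result

### A. Motion Without Reversals

We use the following form of total positivity of order two:

$$K_{ij}>0,\qquad K_{il}K_{jk}\le K_{ik}K_{jl}\quad(i\le j\le k\le l).\tag{9}$$

It is preserved under taking subsequences and reversing the order. For a correlation matrix, the case $j=k$ shows that $K_{il}$ is nonincreasing in $l\ge i$.

**Lemma 1.** *Condition (9) holds in each of the following cases:*

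*(a) the points move in one direction along a line, and $\Xi$ is arbitrary;*

*(b) the points form a leg, and $\Xi$ is a Cartesian product of finite subsets of $\mathbb R$.*

*Proof.* On a line with parameter $\tau$, expanding the Gaussians gives $K_{ij}=b(\tau_i)b(\tau_j)Z(\tau_i+\tau_j)$, where $b>0$ and $Z$ is a positive combination of exponentials. The function $\log Z$ is convex, which gives (9). In case (b), $K$ is the entrywise product of $n$ such matrices, one for each coordinate. ∎

The next lemma is the main tool. Its identity (10) is an algebraic form of the coupling of two renewal processes with monotone hazard rates; see [13]. The additional step (11) uses positive semidefiniteness to make two rounds of the coupling contract by a universal factor.

**Lemma 2.** *Let $K$ be the Gram matrix of finitely many unit vectors $v_i$, and suppose that (9) holds. For $i<j$, let $\Lambda^{ij}$ be the vector that vanishes before index $j$ and satisfies $(L\Lambda^{ij})_l=K_{il}$ for $l\ge j$. Put $C_0=2/(1-\ln2)<6.52$.*

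*(a) We have $\|\Lambda^{ij}\|_1\le C_0-1$, $\|L^{-1}\|_1\le C_0$ and $\|L^{-1}\|_\infty\le C_0$.*

*(b) Suppose also that $K_{ij}\le Ae^{-\|z_i-z_j\|}$ for some points $z_i$ and some $A\ge1$. There are $\kappa\in(0,1)$ and $C_A$, depending only on $A$, such that*

$$\sum_l|\Lambda^{ij}_l|\,e^{\kappa\|z_l-z_i\|}\le C_A .$$

*Proof.* Fix $i<j$ and put $q_k=K_{ik}/(K_{ij}K_{jk})$ for $k\ge j$. By (9), $1=q_j\ge q_{j+1}\ge\dots>0$. The numbers $\Delta_k=q_{k-1}-q_k$ are thus nonnegative, with sum at most one. We have

$$\Lambda^{ij}=K_{ij}\Big(\delta_j-\sum_{k>j}\Delta_k\Lambda^{jk}\Big).\tag{10}$$

Indeed, applying $L$ to the right side gives, at any index $l\ge j$,

$$K_{ij}K_{jl}\Big(1-\sum_{j<k\le l}\Delta_k\Big)=K_{ij}K_{jl}q_l=K_{il}.$$

Since $2v_jv_j^\top-I$ is orthogonal,

$$K_{ij}K_{jk}(2-q_k)=\langle v_i,(2v_jv_j^\top-I)v_k\rangle\le1.\tag{11}$$

For $0\le\kappa<1$, the function $(2-q)^{\kappa-1}$ increases on $[0,1]$. Comparing with a lower Riemann sum gives

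$$\sum_{k>j}\Delta_k(K_{ij}K_{jk})^{1-\kappa}\le\int_0^1(2-q)^{\kappa-1}dq=:I_\kappa .$$

Let $B_{ij}$ be the weighted sum in (b), and let $B=\max_{i<j}B_{ij}$. For part (a), take $\kappa=0$, so that the points and $A$ play no role. We have $K_{ij}e^{\kappa\|z_i-z_j\|}\le A^\kappa K_{ij}^{1-\kappa}$. Hence (10) and the triangle inequality give

$$B_{ij}\le A^\kappa K_{ij}^{1-\kappa}\Big(1+\sum_{k>j}\Delta_kB_{jk}\Big).$$

The same inequality for the pair $(j,k)$ gives $B_{jk}\le A^\kappa K_{jk}^{1-\kappa}(1+B)$. Substituting this, we obtain

$$B\le A^\kappa+A^{2\kappa}I_\kappa(1+B).$$

At $\kappa=0$ we have $I_0=\ln2$, so $1+B\le C_0$. For small $\kappa>0$ we still have $A^{2\kappa}I_\kappa<1$, which proves (b).

Finally, column $i$ of $L^{-1}$ is $\delta_i-\Lambda^{i,i+1}$, or $\delta_i$ for the last column. This bounds the column sums. Reversing the order of the vectors bounds the row sums. ∎

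**Theorem 1.** *Under Assumptions 1 and 2, let the path $x_0,\dots,x_T$ and the centers satisfy (a) or (b) of Lemma 1. Then*

$$\|h_T\|\le\frac{2}{1-\ln2}\cdot\frac{\|\varphi(x_T)\|}{\min_{t\le T}\|\varphi(x_t)\|}\,Y.\tag{12}$$

*Proof.* Consider a unit-gain sweep from $v(x_T)$ through a nonempty subsequence of $x_{T-1},\dots,x_0$. Place $x_T$ in front of this subsequence. The resulting list satisfies (9), and by (8) the coefficients of the sweep form the vector $\Lambda^{12}$ of this list. The cost is therefore at most $C_0-1$. Remark 1 extends this bound to the actual gains, and (7) gives (12). ∎

### B. Motion With Reversals

**Theorem 2.** *Consider the uniform grid under Assumptions 1 and 2, and put*

$$\rho=\min\{R^{3/2},\,R\sqrt M,\,\gamma^{-1/2}\}.$$

*For all integers $R,M\ge1$,*

$$c\rho\le\Pi(R,M,\gamma)\le C\rho .\tag{13}$$

*Moreover, on every path in $\Omega$ with at most $R$ legs, each row of $\hat W_T$ has norm at most $C\rho Y$. The constants depend only on $n$, $p$ and $\alpha$.*

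The exponent $3/2$ has the following origin. After $j$ legs, the adjoint vector has norm at most one but can be spread over a distance of order $j$. Crossing it once more can then cost $\sqrt j$. The same mechanism produces the maximum-norm growth of $\ell^2$-stable difference schemes [14].

On the uniform grid, $c\le\|\varphi(x)\|\le C$ for $x\in\Omega$. Also, $v_\xi(x)$ and its first two derivatives are bounded by $Ce^{-2\|x-\xi\|}$. Hence $v$ is uniformly Lipschitz, and $\langle v(x),v(x')\rangle\le Ae^{-\|x-x'\|}$ with $A=A(n,p)$. We fix the corresponding $\kappa$ from Lemma 2(b).

Call a function $\omega>0$ *admissible* if $\omega(x)\le e^{\kappa\|x-x'\|}\omega(x')$ for all $x,x'$. Put $\|g\|_\omega=\sum_\xi|g_\xi|\,\omega(\xi)$.

**Lemma 3.** *On the uniform grid, every sweep through one leg in $\Omega$ satisfies, for every admissible $\omega$,*

$$\sum_j|\lambda_j|\,\omega(z_j)+\|g_T\|_\omega\le C\|g_0\|_\omega.\tag{14}$$

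*Proof.* Since $\|v(z)\|_\omega\le C\omega(z)$, it suffices to bound the first term. By linearity and Remark 1, we may take $g_0=\delta_\xi$ and unit gains. It is then enough to show that $\sum_j|\lambda_j|e^{\kappa\|z_j-\xi\|}\le C$.

Tile $\mathbb R^n$ by half-open cubes of a fixed small side, chosen so that $K_{ij}\ge1/2$ whenever $z_i$ and $z_j$ lie in the same cube. By monotonicity, the indices of the points in a cube $Q$ form an interval. Let $\mathcal I$ be a subinterval of it, and put $\eta=L^{-1}\mathbf 1_{\mathcal I}$.

The vector $\eta$ vanishes before $\mathcal I$ and equals one at its first index. At later indices $l\in\mathcal I$, induction gives

$$\eta_l=\sum_{i<l}(K_{i,l-1}-K_{il})\eta_i\ge0.$$

The equation at the last index of $\mathcal I$ now yields $\sum_{i\in\mathcal I}\eta_i\le2$. From the index $j=\max\mathcal I+1$ onward, $\eta$ equals $-\sum_{i\in\mathcal I}\eta_i\Lambda^{ij}$. By Lemma 2(b),

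$$\sum_l|\eta_l|e^{\kappa\|z_l-\xi\|}\le Ce^{\kappa\operatorname{dist}(Q,\xi)}.$$

The right side of (8) is the sequence $v_\xi(z_l)$. The leg has bounded length inside $Q$, so the first value and the total variation of this sequence in $Q$ are at most $Ce^{-2\operatorname{dist}(Q,\xi)}$. By summation by parts, its restriction to $Q$ is a combination of vectors $\mathbf 1_{\mathcal I}$ whose absolute coefficients sum to at most $Ce^{-2\operatorname{dist}(Q,\xi)}$. Summing over all cubes proves the claim. ∎

*Proof of Theorem 2.* The lower bound is proved in the Appendix. For the upper bounds, sweep through the reversed path. Start either from $g_0=v(o)$ with $o=x_T$, or from $g_0=\delta_o$ with $o\in\Xi$. Let $\omega(x)=e^{\kappa\|x-o\|}$.

The vector $g$ at the start of the $j$-th leg satisfies $\|g\|\le1$ and, by (14), $\|g\|_\omega\le C_1^j$. By (14) again, the points of this leg at distance more than $C_2j$ from $o$ contribute at most one to the cost, provided $C_2$ is large enough.

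For a half-open unit lattice cube $Q$, let $m_Q$ be the cost that this leg incurs in $Q$. Applying (14) with the weight $e^{-\kappa\operatorname{dist}(\cdot,Q)}$ gives

$$m_Q\le C\sum_\xi e^{-\kappa\operatorname{dist}(\xi,Q)}|g_\xi|.$$

Young's inequality yields $\sum_Qm_Q^2\le C$. A leg meets at most $C\min\{j,M\}$ unit cubes within distance $C_2j$ of $o$. By the Cauchy–Schwarz inequality, the $j$-th leg therefore costs at most $C\sqrt{\min\{j,M\}}$.

The total cost is at most $CR\sqrt{\min\{R,M\}}$. Combining this with (5), (6) and (7) proves both upper bounds. ∎

**Remark 2.** Small oscillations count as reversals. However, Theorems 1 and 2 allow arbitrary bounded data, so they remain valid when the network is fed a filtered state. The legs are then counted on the filtered path. A backlash filter in each coordinate, for example, ignores oscillations smaller than its gap.

## IV. Attack Detectability Condition

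The bound on the weights gives a smaller threshold when the agent moves slowly.

**Theorem 3.** *Consider the uniform grid under Assumption 1, with $\hat W_0=0$. Suppose that $\|f\|\le F$ and $f$ is $L_f$-Lipschitz on $\Omega$, and that $\|w_t\|\le w_M$. Let $x_0,\dots,x_T\in\Omega$ have at most $R$ legs and steps of length at most $\nu$. Put $b_0=\alpha\min_\Omega\|\varphi\|^2$. In the absence of an attack,*

$$\|h_T\|\le\pi_T:=2w_M+(1-b_0)^TF+\frac{\gamma F+\nu\big(L_f+C\rho(F+w_M)\big)}{b_0}.\tag{15}$$

*Suppose that an attack begins by adding a vector of norm greater than $2\pi_T$ either to the applied input $u_T$ or to the measurement of $x_{T+1}$. Then $\|h_T\|>\pi_T$, so the attack is detected at its first sample.*

*Proof.* Put $\tilde f_t=f(x_t)-\hat W_t^\top\varphi(x_t)$ and $b(x_t)=\alpha r_t^2\in[b_0,\beta]$. From (3),

$$f(x_t)-\hat W_{t+1}^\top\varphi(x_t)=\gamma f(x_t)+(\beta-b(x_t))\tilde f_t-b(x_t)w_t .$$

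For $t<T$, Theorem 2 shows that $f-\hat W_{t+1}^\top\varphi$ has Lipschitz constant at most $L'=L_f+C\rho(F+w_M)$ on $\Omega$. Therefore $d_t=\max\{\|\tilde f_t\|-w_M,0\}$ satisfies

$$d_{t+1}\le(1-b_0)d_t+\gamma F+\nu L',\qquad d_0\le F.$$

Since $\|h_T\|\le d_T+2w_M$, this gives (15). In both attacks, the injected vector is added to $h_T$ and all earlier data are unchanged. The triangle inequality proves the last claim. ∎

**Remark 3.** For fixed $R$, $\pi_T\to2w_M$ as $T\to\infty$ and $\gamma,\nu\to0$, in any order and uniformly in $M$. If $F\ge w_M$, no predictor can guarantee a smaller error. Indeed, for a unit vector $\mathbf u$, the past data $y_t\equiv0$ are consistent with both $f\equiv\pm w_M\mathbf u$, and hence with both $y_T=\pm2w_M\mathbf u$.

**Remark 4.** An attack on a neighbouring channel changes $u_t$ and the path, but it preserves (2). It must therefore be detected through $e_t$. Theorem 3 also makes no claim about injections that grow gradually.

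## V. Examples

The following examples are evaluated in closed form.

*Example 1 (Small leakage).* The design in [1] has nine neurons and $\alpha=\gamma=0.1$, so Assumption 1 holds. At rest and without disturbance, $h_t$ tends to $\gamma f/(\gamma+\alpha\|\varphi\|^2)$, whose norm is at least one tenth of $\|f\|$. Reducing this bias calls for a smaller $\gamma$. On a one-way path, the cost bound $C_0-1<5.52$ improves on (5) for $\gamma\le0.015$. At $\gamma=10^{-6}$, the first bound in (5) is about $707$.

*Example 2 (The ratio in (12) is needed).* Take one neuron and $\gamma=0$. If the agent rests at $x'$ with $y_t=1$, then $\hat W_t\to1/\varphi(x')$. One step to $x$ with $y_T=-1$ gives $|h_T|\to1+\varphi(x)/\varphi(x')$.

*Example 3 (One-way motion alone is not enough).* Replace the Gaussians by $\varphi(x)=(\cos x,\sin x)^\top$, with $\alpha=1$ and $\gamma=0$. Sweep from $v(0)$ through $z_j=\pi/2+(j-1)\varepsilon$, where $0<\varepsilon<\pi/2$. Then $|\lambda_j|=\sin\varepsilon\,\cos^{j-2}\varepsilon$ for $j\ge2$. The cost tends to $\cot(\varepsilon/2)$, which is unbounded as $\varepsilon\to0$.

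## VI. Conclusion

Under the stated assumptions, the Gaussian tuning law of [1] has a peak gain on one-way paths that is controlled by the variation of $\|\varphi\|$ alone. On a uniform grid, the worst-case gain grows as $R^{3/2}$ in the number of legs until the grid size or the leakage limits it. The best constant in Theorem 1 and the exact order under a speed limit remain undetermined.

## VII. Appendix

*Proof of the lower bound in Theorem 2.*

We use paths on the first coordinate axis. There, $v$ is the tensor product of the one-dimensional normalized activation vector with a fixed unit vector. We may therefore take $n=1$, with a gain function satisfying $a_*\le a(x)\le1$ and $|a'(x)|\le C$. The constant $a_*>0$ depends only on $p$, $\alpha$ and the original dimension.

### A. Slow Passes

We describe a slow pass by Kato's parallel transport [15]. Put $P_x=v(x)v(x)^\top$, and let $U$ solve

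$$\partial_xU(x,s)=(v'v^\top-vv'^\top)(x)\,U(x,s),\qquad U(s,s)=I.$$

This matrix is orthogonal and maps $v(s)$ to $v(x)$. Define $D(x,s)=U(x,s)(I-P_s)$. For $D=D(x,s)$,

$$D^\top=D(s,x),\qquad D^\top D=I-P_s,\qquad DD^\top D=D.\tag{16}$$

The vector $g(x)=D(x,s)g_0$ is orthogonal to $v(x)$, and

$$g'=-\mu v,\qquad\mu=\langle g,v'\rangle,\qquad\mu'=\langle g,v''\rangle.\tag{17}$$

For distinct integers $s,t\in[0,M]$, let $D_N(t,s)$ be the matrix of the sweep from $s$ to $t$ in steps of $1/N$. Both endpoints are included, and the gains are given by $a(x)$.

**Lemma 4.** *The map $D(x,s)$ satisfies $\|D(x,s)g\|_\omega\le C\|g\|_\omega$ for every admissible $\omega$. Moreover, $\|D_N(t,s)-D(t,s)\|\le C/N$.*

*Proof.* Assume $s<t$; the other case is symmetric. Let $g(x)=D(x,s)\delta_\xi$ and $z_k=s+k/N$. As an approximation to the vector just before the update at $z_k$, take

$$\tilde g_k=g(z_k)+\Big[\frac{\mu(z_k)}{Na(z_k)}+v_\xi(s)\prod_{0\le j<k}(1-a(z_j))\Big]v(z_k).$$

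By (17) and Taylor's formula,

$$\|\tilde g_{k+1}-(I-a(z_k)P_{z_k})\tilde g_k\|_1\le\frac C{N^2}\max_{[z_k,z_{k+1}]}(|\mu|+|\mu'|)+\frac CN(1-a_*)^k.\tag{18}$$

In the $\ell^1$ norm, $\tilde g_0$ is within $C/N$ of $\delta_\xi$. Since there are more than $N$ updates, the last updated approximation is within $C/N$ of $g(t)$.

First use only $|\mu|+|\mu'|\le C$ and Euclidean contractivity. Then (18) shows that, for fixed $M$, the partial sweeps converge to $D(x,s)$ for each $x\in(s,t]$. The same argument applies to a real starting point $s$. Thus (14) passes to the limit, which proves the first claim. In particular, for $g_0=\delta_\xi$,

$$|\mu(x)|+|\mu'(x)|\le Ce^{-\kappa|x-\xi|}.\tag{19}$$

With (19), the errors in (18) sum to at most $C/N$, uniformly in $s$, $t$ and $M$. Each remaining partial sweep has $\ell^1$ operator norm at most $C$, by (14) with $\omega=1$. Hence $E=D_N(t,s)-D(t,s)$ satisfies $\|E\|_1\le C/N$. Its transpose is the error of the reversed pass, so $\|E\|^2\le\|E\|_1\|E^\top\|_1\le C/N^2$. ∎

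### B. Dispersion by Repeated Passes

**Lemma 5.** *There is a constant $C_3$ with the following property. Let $J$ be a positive integer with $J=1$ or $M\ge C_3J$. Then there are integers $s<t$ and $o$ in $[0,M]$, with $t-s\le CJ$, and a vector $\zeta$ such that $D=D(t,s)$ satisfies*

$$\|\zeta\|\le2,\qquad\|\zeta\|_\infty\le CJ^{-1/2},\qquad\langle(D^\top-I)D^Jv(o),\zeta\rangle\ge c.\tag{20}$$

*Proof.* For $J=1$, take $s=0$, $t=o=1$ and $\zeta=v(1)$. By (16) and Lagrange's identity, the inner product equals

$$1-\langle v(0),v(1)\rangle^2\ge\big(v_0(0)v_1(1)-v_1(0)v_0(1)\big)^2\ge c.$$

For the other values of $J$ we use four steps.

*Step 1: A complete pass over the infinite grid.* Let $\bar v$, $\bar U$ and $\bar D$ be the corresponding objects in $\ell^2(\mathbb Z)$ for $\Xi=\mathbb Z$. Consider a translated finite grid containing the integers in $[-2\ell,2\ell]$. Extend its vectors by zero and its operator $D$ by the identity. On $[-\ell,\ell]$, the vectors $v,v'$ differ from $\bar v,\bar v'$ by $O(e^{-\ell})$. Duhamel's formula gives

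$$\|D(t,s)-\bar D(t,s)\|\le C\ell e^{-\ell},\qquad s,t\in[-\ell,\ell].\tag{21}$$

Letting $\ell\to\infty$ shows that the weighted bound of Lemma 4 and the estimate (19) hold for $\bar D$.

Differentiation gives $\partial_s\bar D(t,s)=-\bar U(t,s)\bar v'(s)\bar v(s)^\top$. Together with (17) and (19), this yields

$$\|\partial_t\bar D\,\delta_\xi\|\le Ce^{-\kappa|t-\xi|},\qquad\|\partial_s\bar D\,\delta_\xi\|\le Ce^{-\kappa|s-\xi|}.$$

Thus $\bar D(t,s)$ has a strong limit $\mathcal S$ as $s\to-\infty$ and $t\to\infty$. With $\omega(x)=e^{\kappa|x|}$,

$$\|\mathcal Sg\|_\omega\le C\|g\|_\omega,\qquad\|(\bar D(\ell,-\ell)-\mathcal S)g\|\le Ce^{-\kappa\ell}\|g\|_\omega.\tag{22}$$

The operator $\mathcal S$ commutes with integer shifts. It is an isometry, since $\|\bar Dg\|^2=\|g\|^2-\langle g,\bar v(s)\rangle^2$. Hence it is convolution with the exponentially decaying sequence $\mathcal S\delta_0$. Its Fourier multiplier has the form $S(\theta)=e^{i\psi(\theta)}$, with $\psi$ real analytic on $\mathbb R$.

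*Step 2: The phase $\psi$ is not affine.* Otherwise, periodicity of $S$ would force $\mathcal S\delta_0$ to have a single nonzero entry. We show that it has infinitely many.

Let $s<0$, $g(x)=\bar D(x,s)\delta_0$ and $K(z,x)=\langle\bar v(z),\bar v(x)\rangle$. By (17),

$$g(x)=\delta_0-\bar v_0(s)\bar v(s)-\int_s^x\mu(z)\bar v(z)\,dz,$$

$$\mu(x)=\bar v_0'(x)-\bar v_0(s)\,\partial_xK(s,x)-\int_s^x\mu(z)\,\partial_xK(z,x)\,dz .$$

Condition (9) passes to the infinite grid, so $\partial_xK(z,x)\le0$ for $z\le x$. The function $\bar v_0(x)^{-2}=\sum_\xi e^{(4x\xi-2\xi^2)/p}$ is even and convex, so $\bar v_0'\ge0$ for $x\le0$. On $[s,0]$, the Volterra equation for $\mu$ therefore has a nonnegative kernel and nonnegative forcing. Its Neumann series gives $\mu\ge\bar v_0'\ge0$ there.

Also, $|\mu|\le C$ everywhere. For $j\ge1$, $s<-j-1$ and $t>0$, we obtain

$$-g_{-2j}(t)\ge\int_{-j-1}^{-j}\bar v_0'\,\bar v_{-2j}\,dx-C\int_0^\infty\bar v_{-2j}\,dx\ge ce^{-2j^2/p}-Ce^{-4j^2/p}.$$

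In the limit, $(\mathcal S\delta_0)_{-2j}<0$ for all large $j$. Hence $\psi''\not\equiv0$.

*Step 3: The test vector.* Put $b=\bar v(0)$, with Fourier transform $\hat b$. The set $\{\psi''\ne0\}$ is symmetric, because $\mathcal S$ is real. Fix a nonzero smooth even function $\chi$ on the circle, with $0\le\chi\le1$, supported in finitely many closed intervals inside this set. Define the real sequence $\zeta$ by

$$\hat\zeta=\chi\,(1-S)\,S^{J-1}\,\hat b .$$

Then $\|\zeta\|\le2$. By Parseval's identity,

$$\langle\mathcal S^{J-1}b-\mathcal S^Jb,\zeta\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\chi\,|1-S|^2|\hat b|^2\,d\theta=:c_*.\tag{23}$$

The number $c_*$ does not depend on $J$. It is positive because $1-S$ and $\hat b$ are nonzero analytic functions.

Van der Corput's lemma [16, Ch. VIII, §1.2] states that, on a compact interval where a smooth real phase satisfies $|\Psi''|\ge\tau>0$,

$$\Big|\int e^{i\Psi}\eta\,d\theta\Big|\le C\tau^{-1/2}\Big(\sup|\eta|+\int|\eta'|\,d\theta\Big).$$

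Apply it with $\Psi(\theta)=J\psi(\theta)+\xi\theta$ and $\eta=\chi(S^{-1}-1)\hat b$. This gives $|\zeta_\xi|\le CJ^{-1/2}$ for every $\xi$.

*Step 4: Return to the finite grid.* Let $\ell=C_4J$, where $C_4$ is a large integer, and put $C_3=4C_4$. Take $(s,o,t)=(\ell,2\ell,3\ell)$, and translate the grid so that $o=0$. Since $D$ is a contraction, (21) and (22) give, for $j\le J$,

$$\|D^jv(o)-\mathcal S^jb\|\le\|v(o)-b\|+\sum_{i<j}\|(D-\mathcal S)\mathcal S^ib\|\le C^Je^{-\kappa\ell}.$$

Likewise, $\|P_s\mathcal S^{J-1}b\|\le C^Je^{-\kappa\ell}$. The constant $C$ in these two bounds does not depend on $C_4$. By (16), $D^\top D^J=(I-P_s)D^{J-1}$.

For $C_4$ large enough, the inner product in (20) is therefore within $c_*/2$ of (23), uniformly in $J$. Restricting $\zeta$ to the finite grid completes the proof. ∎

### C. Construction of the Path

If $R\le2$ or $\gamma>1/2$, then $\rho\le3$, and $\Pi\ge1$ suffices. Otherwise put $\sigma(k)=k\sqrt{\min\{k,M\}}$. Let $k\ge1$ be the largest integer such that $2k+1\le R$ and $\sigma(k)\le\gamma^{-1/2}$. By maximality, $R\le4k$ or $\sigma(2k)>\gamma^{-1/2}$. In either case $\sigma(k)\ge\rho/8$.

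Apply Lemma 5 with

$$J=\max\{1,\min\{k,\lfloor M/C_3\rfloor\}\},$$

which is comparable to $\min\{k,M\}$. Starting from $g_0=v(o)$, sweep $J$ times from $s$ to $t$. Then make $k$ further passes, alternately from $t$ to $s$ and from $s$ to $t$. Within each pass use steps $1/N$, where $N=C_5k$ and $C_5$ is a large integer.

By Lemma 4 and contractivity, the vector at the end of each pass is within $2Ck/N$ of the vector obtained by exact transport. By (16), during the last $k$ passes the exact vectors alternate between $g=D^Jv(o)$ and $D^\top g$. For $C_5$ large, (20) shows that each of these passes changes the inner product with $\zeta$ by at least $c/2$ in absolute value.

A single update changes that inner product by at most

$$|\lambda_j|\,\|v(z_j)\|_1\|\zeta\|_\infty\le C|\lambda_j|J^{-1/2}.$$

Each of the last $k$ passes therefore costs at least $c\sqrt J$, and

$$\sum_j|\lambda_j|\ge ck\sqrt J\ge c\,\sigma(k)\ge c\rho .$$

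The number of updates satisfies $T\le CkJN\le C\sigma(k)^2$. Hence $\gamma T\le C$ and $\beta^T\ge e^{-2\gamma T}\ge c$.

Reverse the sweep and append $x_T=o$. The resulting path has at most $J+k+1\le R$ legs. Since $r_T/r_{T-j}\ge c$, formula (7) gives $\Pi(R,M,\gamma)\ge c\rho$. ∎
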